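# Huber's Subiteration Without Convexity: Sharp Thresholds for Nonexpansiveness up to a Constant

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Huber's iteration for minimizing $\sum_i\psi_i(\|x-z_i\|)$ never moves away from a minimizer when the potentials $\psi_i$ are convex and their weights $\omega_i(t)=\dot\psi_i(t)/t$ are bounded, positive and nonincreasing. We keep these conditions on the weights and replace convexity by the condition that $t^\alpha\omega_i(t)$ be nondecreasing; convexity is the case $\alpha=1$. For $\alpha<2$ we prove that the unconstrained iteration converges in every Hilbert space, and that the distance to its limit never grows by more than a factor depending only on $\alpha$. No such factor exists for $\alpha=2$ in the plane. On the line the threshold is $\alpha=3$. We also bound the total distance traveled by the scalar iteration without assuming convexity. For convex potentials this bound is sharp and is less than three times the initial distance to any minimizer.

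**Keywords:** Edge-preserving restoration, nonconvex potentials, reweighted least squares, mean shift.

## I. INTRODUCTION

Many restoration algorithms update a pixel by approximately minimizing a function of the form

$$\phi(x)=\sum_{i=1}^m\psi_i(\|x-z_i\|). \tag{1}$$

The unknown is a real number for a gray-level pixel and a vector for a color pixel or a patch. We let $x$ and the $z_i$'s lie in a real Hilbert space $\mathcal H$. With $\omega_i(t)=\dot\psi_i(t)/t$, Huber's iteration [1] is $x^{n+1}=M(x^n)$, where

$$M(x)=x-\frac{\nabla\phi(x)}{d(x)}=\frac{\sum_i\omega_i(\|x-z_i\|)\,z_i}{d(x)},\qquad d(x)=\sum_i\omega_i(\|x-z_i\|). \tag{2}$$

Fessler [2] used (2) as the subiteration of a grouped coordinate descent algorithm. For $\mathcal H=\mathbb R$ and convex potentials he proved that $|M(x)-\hat x|\le|x-\hat x|$ for every fixed point $\hat x$. He conjectured that this inequality is strict away from minimizers, and that his algorithms converge locally under weaker conditions.

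Convexity excludes many edge-preserving potentials, such as $(\delta^2+t^2)^{q/2}$ with $0<q<1$. For these potentials $M$ can have repelling fixed points, so distance must be measured to the limit of the iterates. We therefore ask when every sequence of iterates converges and satisfies

$$\|x^n-x^\infty\|\le C\,\|x^k-x^\infty\|\qquad\text{for all }k\le n, \tag{3}$$

with $C$ independent of the data, of $m$, and of the starting point.

We answer this question for the classes of potentials in which $t^\alpha\omega_i(t)$ is nondecreasing. When $\dim\mathcal H\ge2$, a constant exists exactly when $\alpha<2$, and it does not depend on the dimension (Theorems 1 and 2). On the line, a constant exists exactly when $\alpha<3$ (Theorem 4). We also strengthen the conclusion of [2] under its original hypotheses, by a sharp bound on the length of the whole trajectory (Theorem 3 and Corollary 1).

Section II gives the assumptions, and Section III reviews the iteration and earlier results. Sections IV and V treat the vector and scalar cases. All results concern the unconstrained iteration (2) with fixed $z_i$'s.

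## II. ASSUMPTIONS

### *A. The $\psi_i$ functions*

Throughout, each potential satisfies the following conditions, numbered as in [2].

C1. $\psi$ is even.

C2. $\psi$ is differentiable.

C4. $\omega(t)=\dot\psi(t)/t$ is positive and nonincreasing for $t>0$.

C5. $\omega(0)=\lim_{t\to0}\omega(t)$ is finite.

In [2] positivity is deduced from convexity; here it is part of C4. A derivative has no jump discontinuities, so $\omega$ is continuous. Hence $\nabla\phi$ and $M$ are continuous.

### *B. Convexity*

We use the remaining condition only where it is stated.

C3($\alpha$). $t^\alpha\omega(t)$ is nondecreasing for $t\ge0$.

Condition C3(1) is convexity, which is C3 of [2]. The condition becomes weaker as $\alpha$ increases. The potential $(\delta^2+t^2)^{q/2}$, $0<q\le1$, satisfies it with $\alpha=2-q$. The Cauchy potential $\log(\delta^2+t^2)$ satisfies it with $\alpha=2$. Together, C4 and C3($\alpha$) give

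$$\omega(t)\le\omega(T)\max(1,T/t)^\alpha\qquad(t,T>0). \tag{4}$$

## III. HUBER'S ITERATION

### *A. Monotonicity*

Huber's surrogate function [1] is

$$Q(y;x)=\phi(x)+\tfrac12d(x)\left(\|y-M(x)\|^2-\|x-M(x)\|^2\right).$$

With $r_i=\|x-z_i\|$ and $r_i'=\|y-z_i\|$, condition C4 gives

$$Q(y;x)-\phi(y)=\sum_i\int_{r_i}^{r_i'}\big(\omega_i(r_i)-\omega_i(\tau)\big)\tau\,d\tau\ge0. \tag{5}$$

We call the segment $[x^n,x^{n+1}]$ a *step* and denote its length by $s_n$. The next properties follow from (2) and (5).

P1. For $n\ge1$, $x^n$ lies in the convex hull of the $z_i$'s, which is compact.

P2. $\phi(x^n)-\phi(x^{n+1})\ge\frac12d(x^n)s_n^2$.

P3. $\phi<\phi(x^n)$ on the open ball with center $x^{n+1}$ and radius $s_n$. In particular, $\phi\le\phi(x^n)$ on the $n$th step and on all later steps.

### *B. Known Convergence Results*

For convex $\phi$, (3) holds with $C=1$ in any dimension, by the argument used for Weiszfeld's method in [3] and for gradient methods in [4]. The iterates are then self-contracted. The length of their path is therefore at most a dimension-dependent multiple of the initial distance [4, 5].

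For nonconvex $\phi$, (2) is a form of the mean shift algorithm [6]. Convergence on the line is studied in [7]. In higher dimensions, convergence of the whole sequence is usually obtained from isolated stationary points [8] or from a Kurdyka–Łojasiewicz inequality [9, 10]. The resulting estimates depend on the particular objective function. We use neither hypothesis, and we know of no earlier data-independent bound (3) for the nonconvex classes considered here.

Our proof borrows two ideas. Smith [11] and Li and Muldowney [12] excluded closed orbits of area-contracting flows by considering spanning surfaces. Besicovitch [13] bounded areas from below using distance functions. Area contraction holds here because the Hessian of (1) has at most one eigenvalue much smaller than $d(x)$. Cohen *et al.* [14] exploited this feature for the geometric median.

## IV. THE VECTOR SUBITERATION

### *A. Nonexpansive up to a Constant*

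**Theorem 1.** For each $\alpha\in[1,2)$ there is a constant $C(\alpha)$ with the following property. If the $\psi_i$'s satisfy C1, C2, C3($\alpha$), C4 and C5, then for any $\mathcal H$, any $m$, any $z_i$'s and any $x^0$,

$$\|x^n-x^b\|\le C(\alpha)\,\|x^a-x^b\|\qquad\text{whenever }a\le n\le b. \tag{6}$$

The iterates converge to a fixed point of $M$, and (3) holds with $C=C(\alpha)$.

*Proof:*

Assume (6) for the moment. By P1 some subsequence converges to a point $\hat x$. Letting $b\to\infty$ along it gives $\|x^n-\hat x\|\le C(\alpha)\|x^a-\hat x\|$ for all $a\le n$. Taking $a$ along the same subsequence shows that $x^n\to\hat x$, and $M(\hat x)=\hat x$ by continuity.

It remains to prove (6). The iterates lie in a finite-dimensional subspace, so we may take $\mathcal H$ to be Euclidean of dimension at least two. Put $\beta=2-\alpha$ and $K=12/\beta$. Define the *cost* of a polygonal path $\Gamma$ as the arc-length integral

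$$E(\Gamma)=\int_\Gamma\|\nabla\phi\|.$$

Lemma 1 below establishes three estimates:

$$\|\nabla\phi(x)-\nabla\phi(y)\|\le\|x-y\|\sum_i\sqrt{\omega_i(\|x-z_i\|)\,\omega_i(\|y-z_i\|)}, \tag{7}$$

$$\int_0^s\sqrt{\omega_i(|r-\sigma|)}\,d\sigma\le Ks\sqrt{\omega_i(r+s)}\qquad(r,s\ge0), \tag{8}$$

$$E([x,y])\le s\|\nabla\phi(x)\|+Ks^2\sum_i\sqrt{\omega_i(r_i)\,\omega_i(r_i+s)}. \tag{9}$$

In (9), $s=\|x-y\|$ and $r_i=\|x-z_i\|$. Since $\|\nabla\phi(x^n)\|=d(x^n)s_n$, (9) and P2 give

$$E([x^n,x^{n+1}])\le(1+K)\,d(x^n)s_n^2\le3K\big(\phi(x^n)-\phi(x^{n+1})\big). \tag{10}$$

*Normalization.* We may assume that $x^a,\dots,x^b$ are not all equal. Translate and dilate so that $x^b=0$ and $\max_{a\le n\le b}\|x^n\|=1$, with the maximum attained at $n=\nu$. Multiplying all potentials by one positive number leaves $M$ unchanged, so we may also assume

$$\sum_i\mu_i=1,\qquad\text{where }\mu_i=\omega_i(\|z_i\|+1).$$

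Then $d\ge1$ on the closed unit ball. We must bound $\varepsilon=\|x^a\|$ from below in terms of $\alpha$. Assume $\varepsilon\le1/(6K)$, so that $a<\nu<b$.

A *bridge* is a polygonal path from $x^l$ to $x^k$, for some $a\le k<\nu<l\le b$. Its *radius* is the largest norm of its points. Given a bridge, let $\gamma_1$ consist of the steps from $x^k$ to $x^\nu$, let $\gamma_2$ consist of those from $x^\nu$ to $x^l$, and let $\gamma=\gamma_1\gamma_2$.

If the bridge costs at most $\Psi$, then $\phi(x^k)-\phi(x^l)\le\Psi$. Thus (10) and P2 give

$$E(\gamma)\le3K\Psi,\qquad s_n\le\sqrt{2\Psi}\quad(k\le n<l). \tag{11}$$

Let $N(t)$ be the maximum of $\|\nabla\phi\|$ over the points of $\gamma$ of norm $t$, or zero if there are none. The norm is 1-Lipschitz, so a change of variables gives

$$\int_0^1N(t)\,dt\le E(\gamma)\le3K\Psi. \tag{12}$$

Since $x^\nu\ne x^b$, the point $x^\nu$ is not fixed. Every bridge therefore costs at least $\phi(x^\nu)-\phi(x^{\nu+1})>0$. We will show that a small $\varepsilon$ produces bridges of arbitrarily small cost, which is a contradiction.

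*Part I: A first bridge.* The segment $[0,x^a]$ is a bridge of radius $\varepsilon$. Let $\Psi$ be its cost. Its path $\gamma$ contains points of every norm $t\in[0,1]$. Comparing such a point with $y\in[0,x^a]$ in (7) gives

$$\|\nabla\phi(y)\|\le N(t)+2\sum_i\sqrt{\omega_i\big(\big|\|z_i\|-t\big|\big)\;\omega_i\big(\big|\|z_i\|-\|y\|\big|\big)}.$$

Integrate over $y$ and $t$, and use (8) twice. By (4), $\omega_i(\|z_i\|+\varepsilon)\le\mu_i\varepsilon^{-\alpha}$. Together with (12), this yields $\Psi\le3K\varepsilon\Psi+2K^2\varepsilon^{\beta/2}$. Hence

$$\Psi\le\Psi_0:=4K^2\varepsilon^{\beta/2}. \tag{13}$$

*Part II: Improving a bridge.* We claim that some $\Psi_*\in(0,1)$, depending only on $\alpha$, has the following property. If a bridge has radius at most $\rho\le1/2$ and cost at most $\Psi\le\Psi_*$, then another bridge has radius at most $\rho+2\Psi^{\beta/8}$ and cost at most $\Psi/2$.

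Below, $c$ denotes constants depending only on $\alpha$. Put $h=\Psi^{\beta/8}$, which we may assume is less than $1/2$. For $\rho<t<1$ define three functions.

- Let $g(t)=\min\{\operatorname{dist}(y,\gamma_1):y\in\gamma_2,\ \|y\|=t\}$. Apply Lemma 2 below to the loop formed by $\gamma$ and the bridge. With (11), it gives $\int_\rho^1g\le(3K+1)\Psi/\beta$.
- Let $U(t)$ be the total cost of those steps of $\gamma$ that contain a point whose norm is within $\sqrt\Psi$ of $t$. By (11), each step is counted on a set of $t$'s of measure at most $4\sqrt\Psi$. Hence $\int_\rho^1U\le12K\Psi^{3/2}$.
- Let $W(t)=\sum_i\mu_i\lambda_i(t)^{-1+\beta/4}$, where $\lambda_i(t)=\min\big(1,\big|t-\|z_i\|\big|\big)$. Then $\int_\rho^1W\le1+8/\beta$.

By these bounds, (12), and Markov's inequality, some $t\in(\rho,\rho+h)$ satisfies all of

$$g(t)\le\frac{c\Psi}h,\qquad N(t)\le\frac{c\Psi}h,\qquad U(t)\le\frac{c\Psi^{3/2}}h,\qquad W(t)\le\frac ch. \tag{14}$$

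Choose $y\in\gamma_2$ of norm $t$ and $y'\in\gamma_1$ with $s:=\|y-y'\|=g(t)$. For small $\Psi_*$ we have $s\le\sqrt\Psi\le1$.

Put $r_i=\|y-z_i\|$. Then $r_i\ge\lambda_i>0$ and $\|z_i\|+1\le r_i+2$. If $s>0$, (4) gives

$$\omega_i(r_i)\le9\mu_i\lambda_i^{-\alpha},\qquad \omega_i(r_i+s)\le9\mu_i\min(\lambda_i^{-\alpha},s^{-\alpha})\le9\mu_i\lambda_i^{-\beta/2}s^{-\alpha+\beta/2}.$$

Substitution in (9) yields

$$E([y,y'])\le sN(t)+9Ks^{1+3\beta/4}W(t), \tag{15}$$

and this also holds when $s=0$.

The new bridge starts at the final endpoint of a step of $\gamma_2$ containing $y$. It runs to $y$, then to $y'$, and then to the initial endpoint of a step of $\gamma_1$ containing $y'$. Its first and last pieces together cost at most $U(t)$. By (14) and (15), its total cost is at most

$$c\left(\Psi^2h^{-2}+\Psi^{1+3\beta/4}h^{-3}+\Psi^{3/2}h^{-1}\right)\le3c\,\Psi^{1+3\beta/8}.$$

Its radius is at most $\rho+h+\sqrt\Psi+\sqrt{2\Psi}$. For small $\Psi_*$ these two bounds are at most $\Psi/2$ and $\rho+2h$. This proves the claim.

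*Part III: Iteration.* Suppose that $\varepsilon$ is so small that

$$\Psi_0\le\Psi_*\qquad\text{and}\qquad\varepsilon+2\sum_{j\ge0}(2^{-j}\Psi_0)^{\beta/8}\le\tfrac12.$$

By (13), both conditions hold below a threshold depending only on $\alpha$. Part II can then be applied indefinitely, giving bridges of cost at most $2^{-j}\Psi_0$ for every $j$. This is the required contradiction. □

The next two lemmas supply the estimates used above. Both assume the hypotheses of Theorem 1.

*Lemma 1:* Inequalities (7), (8) and (9) hold.

*Proof:*

Let $p=x-z_i$ and $p'=y-z_i$ have norms $r,r'$, and put $w=\omega_i(r)$ and $w'=\omega_i(r')$. Expanding the squares gives

$$\|wp-w'p'\|^2=ww'\|p-p'\|^2+(w-w')(wr^2-w'r'^2).$$

The last term is nonpositive, because $\omega_i$ is nonincreasing and $t^2\omega_i(t)$ is nondecreasing. Taking square roots and summing proves (7).

By (4), the integrand of (8) is at most $\sqrt{\omega_i(r+s)}\,\big((r+s)/|r-\sigma|\big)^{\alpha/2}$. If $r\ge2s$, the ratio is at most $3$. If $r<2s$, use $r+s\le3s$ and $\int_0^s|r-\sigma|^{-\alpha/2}d\sigma\le4s^{\beta/2}/\beta$. In both cases (8) follows.

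Finally, the point of $[x,y]$ at distance $\sigma$ from $x$ is at distance at least $|r_i-\sigma|$ from $z_i$. Integrating (7) along the segment and applying (8) proves (9). □

*Lemma 2:* Suppose that $d\ge1$ on the closed unit ball of a Euclidean space of dimension at least two. Let $\Gamma=\gamma_1\gamma_2\gamma_3$ be a closed polygonal path in that ball. Assume that $\gamma_1$ ends at a point of norm $1$ and that $\gamma_3$ has radius at most $\rho<1$. Then

$$\beta\int_\rho^1g(t)\,dt\le E(\Gamma),\qquad g(t)=\min\{\operatorname{dist}(y,\gamma_1):y\in\gamma_2,\ \|y\|=t\}.$$

*Proof:*

Let $A<\infty$ be the infimum of the areas, counted with multiplicity, of Lipschitz discs with boundary $\Gamma$. Projection onto the unit ball does not increase area, so we need only consider discs in that ball. We show that $\int_\rho^1g\le A\le E(\Gamma)/\beta$.

*Lower bound.* Define $F(x)=(\|x\|,\operatorname{dist}(x,\gamma_1))\in\mathbb R^2$. Consider $P=(t,v)$ with $\rho<t<1$ and $0<v<g(t)$. The curve $F(\gamma_3\gamma_1)$ passes from the left of $P$ to its right and avoids the upward vertical ray from $P$. The curve $F(\gamma_2)$ returns and avoids the downward ray. Thus $F(\Gamma)$ winds once around $P$, and the image under $F$ of every spanning disc contains $P$.

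Both components of $F$ are 1-Lipschitz. By Hadamard's determinant inequality, composition with $F$ does not increase the Jacobian of a Lipschitz disc. The area formula now gives $\int_\rho^1g\le A$.

*Upper bound.* First suppose that each $\omega_i$ is a smooth function of $t^2$. The Hessian of the $i$th term of (1) is $\omega_i(r)I+r\dot\omega_i(r)uu^{\mathsf T}$, where $x-z_i=ru$ and $\|u\|=1$. By C4 and C3($\alpha$),

$$-\alpha\,\omega_i(r)\le r\dot\omega_i(r)\le0.$$

The trace of this Hessian on any two-dimensional subspace is therefore at least $\beta\omega_i(r)$. Let $d_0$ be the minimum of $d$ on the unit ball. Then the two smallest eigenvalues of $\nabla^2\phi$ have sum at least $\beta d_0$ on that ball.

For small $\tau>0$, the map $T_\tau(x)=x-\tau\nabla\phi(x)$ thus multiplies areas in the ball by at most $(1-\tau\beta d_0/2)^2$. Apply $T_\tau$ to a spanning disc, and attach the annulus swept out by $T_\sigma(\Gamma)$ for $0\le\sigma\le\tau$. The result again spans $\Gamma$. The annulus has area at most $\tau(1+\tau L)E(\Gamma)$, where $L$ bounds $\|\nabla^2\phi\|$ on the ball. Hence

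$$A\le(1-\tau\beta d_0/2)^2A+\tau(1+\tau L)E(\Gamma).$$

Letting $\tau\to0$ gives $\beta d_0A\le E(\Gamma)$.

For general weights, apply this inequality to

$$\omega_i^\eta(t)=\int\chi_\eta(\sigma)\,\omega_i\big(e^\sigma\sqrt{t^2+\eta^2}\big)\,d\sigma,$$

where $\chi_\eta$ is a smooth probability density supported in $[-\eta,\eta]$. These weights are smooth in $t^2$ and satisfy C4 and C3($\alpha$). They converge to $\omega_i$ uniformly on bounded sets as $\eta\to0$. Since $A$ does not depend on the weights, the limit gives $\beta A\le E(\Gamma)$. □

### *B. Failure at $\alpha=2$*

**Theorem 2.** Let $\mathcal H=\mathbb R^2$ and $0<\varepsilon<1/8$. There are Cauchy potentials $\psi_i(t)=\frac{a_i}2\log(\delta_i^2+t^2)$, with $a_i,\delta_i>0$, data $z_i$, and a starting point such that

- $\|x^0\|<\varepsilon$,
- $\|x^n\|>1/2$ for some $n$, and
- $\|x^l\|<2\varepsilon$ for all large $l$.

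Hence, when $\dim\mathcal H\ge2$, no constant makes (3) valid for the class C3(2).

*Proof:*

Identify $\mathbb R^2$ with $\mathbb C$. Along the flow $\dot x=-\overline{x^{-2}}$, the derivative of $1/x$ is $|x|^{-4}>0$. Therefore the circular arc

$$x=1/(\sigma+\mathrm i),\qquad|\sigma|\le2/\varepsilon,$$

is a trajectory of finite duration. It passes through $-\mathrm i$, and its endpoints have modulus less than $\varepsilon/2$.

Choose a compact neighborhood $V\subset\{0<|x|\le2\}$ of the arc with connected complement. By Runge's theorem [15], a function holomorphic near such a set is a uniform limit of polynomials on it. This applies to $x^{-2}$. Moreover, for $|x|\le2$,

$$\int_0^{2\pi}\frac{a(\theta)\,d\theta}{x-3e^{\mathrm i\theta}}=-\sum_{k\ge0}\frac{x^k}{3^{k+1}}\int_0^{2\pi}a(\theta)e^{-\mathrm i(k+1)\theta}\,d\theta.$$

Every complex polynomial arises in this way from a real trigonometric polynomial $a$. Adding a constant to $a$ does not change the integral, so $a$ may be taken positive and as large as we wish.

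Replace the integral by a fine Riemann sum $\sum_ia_i/(x-z_i)$. Its complex conjugate is the uniform limit on $V$, as $\delta_i\to0$, of the gradient of (1) for the stated potentials. We can thus make $\nabla\phi$ arbitrarily close to $\overline{x^{-2}}$ on $V$, with $d$ arbitrarily large there.

Now (2) is Euler's scheme for the flow, with arbitrarily small time steps $1/d(x^n)$ and arbitrarily small error in the vector field. The time steps are at least $1/\sum_i\omega_i(0)$, so their sum diverges. By Gronwall's inequality, the iterates started at the first endpoint follow the entire arc as closely as desired. We obtain $n<b$ with $|x^n|>1/2$ and $|x^b|<\varepsilon$. Since $\nabla\phi\neq0$ on $V$, P2 shows that $x^0,\dots,x^b$ are distinct.

It remains to trap the later iterates. Choose a closed disc $Z\subset\{|z|<\varepsilon\}$ centered at $x^b$ and containing no earlier iterate. Add the term $\frac{a'}2\log(\delta'^2+|x-z|^2)$, where $z\in Z$ and $0<\delta'\le1$. As $a'\to0$, the first $b$ steps converge to the old ones, uniformly in $z$ and $\delta'$.

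Fix $a'>0$ so small that the new iterates always satisfy $|x^n|>1/2$ and $x^b\in Z$. For each $\delta'$, Brouwer's theorem gives a $z\in Z$ for which $x^b=z$. As $\delta'\to0$, $\phi(z)\to-\infty$, while $\phi$ stays bounded below on the circle $|x-z|=\varepsilon$. For small $\delta'$, P3 prevents all later steps from reaching that circle. □

We have not tried to make $C(\alpha)$ small. It must diverge as $\alpha\uparrow2$. Indeed, the weights $a_i(\delta_i^2+t^2)^{-\alpha/2}$ converge to those of Theorem 2, and (6) involves only finitely many steps.

## V. THE 1-D SUBITERATION

On the line, the iterates can move away from their limit only by jumping over it. The following function measures how far such a jump can go:

$$\Theta(X)=\max_i\ \max_{0\le u\le X/2}\ u\left(\frac{\omega_i(u)}{\omega_i(X-u)}-1\right). \tag{16}$$

It is nonnegative and nondecreasing, and it does not involve the data.

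### *A. Total Overshoot*

The next theorem shows that $\Theta$ bounds the sum of all the overshoots.

**Theorem 3.** Let $\mathcal H=\mathbb R$, and assume only C1, C2, C4 and C5. Then the iterates converge to a fixed point $\hat x$, and every nonzero step points toward $\hat x$. With $X=|x^0-\hat x|$,

$$\sum_{n:\ (x^n-\hat x)(x^{n+1}-\hat x)<0}|x^{n+1}-\hat x|\le\Theta(X),\qquad\sum_{n\ge0}s_n\le X+2\Theta(X). \tag{17}$$

If the $\psi_i$'s are convex, then (17) holds for every fixed point $\hat x$.

*Proof:*

By P2 and P3, no earlier iterate lies strictly between $x^n$ and $2x^{n+1}-x^n$. Thus a step covers at most half the distance to any earlier iterate ahead of it. In particular, after a nonzero step from $x^n$, all iterates stay on the side of $x^n$ to which that step points.

If the direction reverses only finitely often, the iterates converge by P1. If it reverses at $x^{n+1}$, all later iterates lie between $x^n$ and $x^{n+1}$, and all later steps have length at most $s_n/2$. Infinitely many reversals therefore also imply convergence. The limit is fixed, and every nonzero step points toward it. In the convex case every nonzero step points toward every fixed point. Only these two properties of $\hat x$ are used below.

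Take $\hat x=0$, and call a step a *crossing* if $x^nx^{n+1}<0$. Let the $k$th crossing start at $\xi_k$, and put $X_k=|\xi_k|$ and $o_k=|M(\xi_k)|$. The $\xi_k$'s alternate in sign, and we may assume $\xi_1>0$. By the preceding observations,

$$X_1\le X,\qquad X_{k+1}\le o_k,\qquad X_{k+1}+2o_{k+1}\le X_k. \tag{18}$$

Consider the first $J$ crossings. Put $w_{i0}=\omega_i(|z_i|)$ and $w_{ik}=\omega_i(|\xi_k-z_i|)$. Since $0$ is fixed, $\sum_iw_{i0}z_i=0$. Hence (2) gives

$$d(\xi_k)\,o_k=\sum_ib_{ik},\qquad b_{ik}=(-1)^{k-1}z_i(w_{i0}-w_{ik}).$$

Let $D=\sum_i\min_{1\le k\le J}w_{ik}>0$. Lemma 3 below yields

$$D\sum_{k=1}^Jo_k\le\sum_{k=1}^Jd(\xi_k)\,o_k\le\Theta(X_1)\,D.$$

This proves the first part of (17). The second follows by telescoping, since $s_n=|x^n|-|x^{n+1}|$ except at a crossing, where $2|x^{n+1}|$ must be added. □

*Lemma 3:* For every $i$, $\ \sum_{k=1}^Jb_{ik}\le\Theta(X_1)\min_{1\le k\le J}w_{ik}$.

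*Proof:*

Drop the index $i$ and call the sum $B$. By (18), the $X_k$'s decrease.

Case I: $z\le0$. For odd $k$ we have $w_k=\omega(X_k+|z|)\le w_0$, so $b_k\le0$. If also $k<J$, then $b_k+b_{k+1}=z(w_{k+1}-w_k)\le0$. Grouping the terms in pairs gives $B\le0$.

For $z>0$ the same reasoning applies to even $k$. Thus $b_k\le0$ for even $k$, and $B\le b_1=z(w_0-w_1)$.

Case II: $z\ge X_1/2$. Here $w_1\ge w_0$, so $B\le0$.

Case III: $0<z<X_1/2$, and either $J=1$ or $w_2\ge w_1$. For $k\ge2$ we have $|\xi_k-z|\le X_2+z$, so $w_k\ge w_2$. The minimum weight is therefore $w_1$. By (16), $B\le b_1\le\Theta(X_1)w_1$.

Case IV: $0<z<X_1/2$ and $w_2<w_1$. Then $X_2+z>X_1-z$, so (18) gives $z>o_2\ge X_k$ for $k\ge3$. For odd $k\ge3$ this implies $w_k\ge w_0$ and $b_k\le0$. Hence $B\le b_1+b_2=z(w_2-w_1)<0$. □

For the Cauchy potential $\log(\delta^2+t^2)$, maximizing in (16) gives $\Theta(X)=X\big(\sqrt{1+X^2/(4\delta^2)}-1\big)$. Thus, for any data, each nonzero step reduces the distance to the limit once that distance is below $2\sqrt3\,\delta$.

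### *B. Convex Potentials*

**Corollary 1.** Let $\mathcal H=\mathbb R$, and assume C1, C2, C3(1), C4 and C5. If $\hat x$ is a fixed point and $x^0$ is not, then with $X=|x^0-\hat x|$,

$$|M(x^0)-\hat x|<X,\qquad\sum_{n\ge0}s_n\le X+2\Theta(X)<3X.$$

For each such potential $\psi$ and each $X>0$, the bound $X+2\Theta(X)$ is approached by problems consisting of $\psi$ and at most one Huber term that leaves $\Theta(X)$ unchanged. The constant $3$ cannot be reduced.

*Proof:*

For $0<u\le X/2$, convexity bounds the expression in (16) by $X-2u$. At $u=0$ it vanishes. The maximum is attained, so $\Theta(X)<X$, and the inequalities follow from Theorem 3.

For sharpness, a single term with $z_1=0$ suffices if $\Theta(X)=0$. Otherwise let $u>0$ maximize

$$\theta(u)=\dot\psi(u)/\omega(X-u)-u$$

on $[0,X/2]$. Then $\dot\psi(u')<\dot\psi(u)$ for $0\le u'<u$, since equality would give $\theta(u')>\theta(u)$. For $0<f<\dot\psi(u)$, let $z_1$ be the largest solution of $\dot\psi(z_1)=f$. It follows that $z_1\to u$ as $f\uparrow\dot\psi(u)$.

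Place $\psi$ at $z_1$. At $z_2=-T$, with $T\ge2X$, place the Huber term with weight $f/\max(t,X)$. This weight is constant on $[0,X]$, so $\Theta(X)$ is unchanged. We have $\dot\phi(0)=0$ and $\dot\phi<0$ on $(-\infty,0)$.

Starting from $x^0=X$, we get $x^1\to-\theta(z_1)$ as $T\to\infty$. The limit of the iterates is nonnegative, so their path has length at least $X+2|x^1|$ when $x^1<0$. This approaches $X+2\Theta(X)$.

Finally, the Huber potential with knee $\delta$ has $\Theta(X)=X-2\delta$ for $X\ge3\delta$. The sharp bound is then $3X-4\delta$, so the constant $3$ is optimal. □

The first inequality of the corollary is the strict contraction conjectured in [2]. That inequality can also be extracted from Lemma 1 of [2]; the contribution here is the sharp length bound.

### *C. The Threshold on the Line*

**Theorem 4.** Let $\mathcal H=\mathbb R$, and assume C1, C2, C4 and C5. Under C3($\alpha$) with $2\le\alpha<3$, inequality (3) holds with $C=1+20/\sqrt{3-\alpha}$. In particular, $C=21$ is valid for all $\alpha\le2$. No constant makes (3) valid for the class C3(3).

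*Proof:*

Put the origin at the limit. By (18), it suffices to show that $o\le CX$ for a crossing from $X>0$ to $-o$. We may assume $o>X$.

The later steps cover $[-o,0)$, so P3 and (5) give $\phi(y)\le\phi(-o)\le Q(-o;X)$ there. Hence

$$Q(y;X)-\phi(y)\ge\tfrac12d(X)(o-X)^2\qquad(-X\le y<0). \tag{19}$$

We now bound the mean of the left side over this interval. Let $G(y)$ be one term of (5), and put $r=|X-z|$, $r'=|y-z|$ and $w=\omega(r)$. Then $|r-r'|\le2X$. By C4 and C3($\alpha$),

$$|w-\omega(\tau)|\,\tau\le3w\,|r-\tau|\max(1,r/\tau)^{\alpha-1}.$$

If $r'\ge r$, this gives $G(y)\le6wX^2$. If $r'<r$ and $r\ge4X$, it gives $G(y)\le24wX^2$. If $r'<r<4X$, it gives

$$G(y)\le6wX\int_{r'}^{4X}(4X/\tau)^{\alpha-1}\,d\tau.$$

The set of $y$ with $r'\le\tau$ has measure at most $2\tau$. By Fubini's theorem, the integral of the last bound over $y$ is at most $192wX^3/(3-\alpha)$.

For every $r$, the mean of $G$ is therefore at most $198wX^2/(3-\alpha)$. Summing over the terms and comparing with (19) gives $(o-X)^2\le396X^2/(3-\alpha)$. This proves the first assertion.

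For $\alpha=3$, fix $0<\varepsilon<1/4$. Choose a smooth $\kappa\ge0$, supported in $[-1,1-\varepsilon/2]$, with $\dot\kappa\ge2$ on $[-1/2,1-\varepsilon]$. Define

$$\phi_\delta(x)=\frac{x^2}2-\int k_\delta(x-z)\,\kappa(z)\,dz,\qquad k_\delta(t)=\frac{(\delta^2+t^2)^{-1/2}}{2\log(1/\delta)}.$$

Both $t^2/2$ and $-k_\delta$ satisfy all the conditions with $\alpha=3$.

As $\delta\to0$, the mass of $k_\delta$ on any fixed bounded neighborhood of $0$ tends to $1$, and $k_\delta\to0$ uniformly outside it. Hence $\dot\phi_\delta(x)\to x-\dot\kappa(x)$ uniformly on bounded sets. At $x=1$, which is outside the support of $\kappa$, both the derivative and the total weight tend to $1$.

Fix a small $\delta$, and replace the integral by a fine Riemann sum, omitting zero terms. We obtain a function (1) with $\dot\phi<0$ on $[-1/2,1-\varepsilon]$ and $|M(1)|<1/2$. Start at $x^0=1$. The direction reverses at $x^1$, so the limit lies in $[x^1,1]$. It is a fixed point, so it exceeds $1-\varepsilon$. Thus $|x^0-x^\infty|<\varepsilon$, while $|x^1-x^\infty|>1/4$. □
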